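# The last iterate of the parallel subgradient method with products of projections: a fractional power of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's parallel subgradient method minimizes a sum of private convex functions over an intersection of private fixed point sets in a Hilbert space. For a constant step size $\lambda$, the limit inferior of its objective gap is known to be $O(\lambda)$. We determine the worst-case order of the limit superior when the objectives are Lipschitz, the iterates are bounded, and each mapping is the average of the identity and a product of $K$ metric projections. For fixed $K$ and small $\lambda$, this order is
$$\lambda\,\big(\log(1/\lambda)\big)^{2K/(K+1)} .$$
The upper bound is independent of the dimension and needs no constraint qualification. It is attained, for a suitable choice of subgradients, with closed subspaces of a separable Hilbert space as the constraint sets. The squared fixed point residuals remain $O(\lambda)$ along the whole tail of the sequence.

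## 1 Introduction

In the network studied in [1], an operator and $I$ users each hold a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$. They minimize $f=\sum_i f^{(i)}$ over the common fixed points by averaging local subgradient steps. For a constant step size $\lambda$ and bounded iterates, [1, Theorem 3.1] gives
$$\liminf_{n\to\infty}f(x_n)\le f^\star+O(\lambda),\qquad \liminf_{n\to\infty}\|x_n-T^{(i)}x_n\|^2=O(\lambda). \tag{1}$$
The constant step-size guarantees in [2] are also limits inferior. Thus good iterates recur, but nothing is asserted about the iterate at which the network stops.

The mappings recommended in [1] for actual networks, and used in its experiments, are
$$T^{(i)}=\tfrac12\big(\mathrm{Id}+P^{(i)}_K\cdots P^{(i)}_1\big), \tag{2}$$
where the $P^{(i)}_k$ are projections onto simple convex sets. The number $K$ plays no role in (1). We ask how bad the other iterates can be, and whether this depends on $K$.

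For the projected subgradient method with one constraint set, the last iterate loses one logarithm [3, 4], and the exact rate is known [5]. Sharper bounds hold in fixed dimension [6]. With several sets, the results for projection schemes in [7, 8] use diminishing steps and finite dimension or bounded regularity. The Hilbert space last-iterate results of [9] use an error bound or the Attouch–Czarnecki condition. The arguments for one set do not carry over to (2), because products of projections generally have no potential to telescope (see [10]). I know of no earlier sharp last-iterate bound for (2) with $K\ge2$.

This paper makes two contributions, both for Lipschitz objectives, bounded iterates, and small $\lambda$.

The first is a bound on every sufficiently late iterate (Theorem 3.1). The residual estimate in (1) keeps its order, and the objective estimate loses a factor $(\log(1/\lambda))^{2K/(K+1)}$.

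The second is a matching example for every $K\ge1$ and $I\ge1$ (Theorem 4.1). The exponents $1,\ 4/3,\ 3/2,\ 8/5,\dots$ are therefore exact, and the classical logarithm is the case $K=1$.

Several ideas are borrowed. Products of orthogonal projections are known to have numerical range in a sector with vertex $1$, which gives $O(1/n)$ asymptotic regularity [11, 12]. Lemma 3.2 is a nonlinear estimate of this kind, modeled on Brézis's smoothing effect for gradient flows [13]. Lemma 3.3 uses the $K$-functional of interpolation theory and a Campanato-type iteration. The example uses a fresh coordinate for each subgradient, as in [4, 5], and the dilation of operators whose numerical range lies in a triangle [15]. It is inspired by McIntosh's counterexample to the Kato square root property [14], in which widely separated scales interact through a sectorial form.

Section 2 contains two inequalities for sectorial forms and states the problem. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

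## 2 Mathematical preliminaries

### 2.1 Sectorial forms and triangular sums

Complex inner products and sesquilinear forms are linear in the first argument. For $\theta\in[0,1)$, let
$$\mathcal S_\theta:=\{re^{\mathrm i\psi}:r\ge0,\ |\psi|\le\theta\pi/2\}.$$
For $\gamma\in[0,1]$ and an integer $J\ge2$, put $\rho:=1-1/J$ and define $W_u=W_u(\gamma,J)\in[0,1]$ by
$$(1-\rho z)^{-\gamma}=\sum_{u\ge0}W_uz^u,\qquad\text{that is,}\qquad W_u=\rho^u\prod_{k=1}^u\Big(1-\frac{1-\gamma}{k}\Big).$$
The next inequality is used for both the upper and the lower bound.

**Lemma 2.1.** *Let $\gamma\in(0,1]$, and let $Q$ be a sesquilinear form with $Q(b,b)\in\mathcal S_{1-\gamma}$ for all $b$. For any vectors $b_0,\dots,b_{J-1}$ with sum $\sigma$,*
$$\operatorname{Re}\sum_{0\le k\le r<J}W_{r-k}\,Q(b_r,b_k)\ \ge\ \frac{\gamma}{2e}J^{\gamma-1}\operatorname{Re}Q(\sigma,\sigma).$$

*Proof.* Put $\hat b(\omega):=\sum_kb_ke^{-\mathrm ik\omega}$, $q:=Q(\hat b,\hat b)$, and $z:=1-\rho e^{\mathrm i\omega}$. The left side is the mean of $\operatorname{Re}(qz^{-\gamma})$ over $\omega\in[0,2\pi]$. We have $|z|\ge1/J$ and $\chi:=|\arg z|<\pi/2$. By the sector condition and the concavity of the sine,
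$$\operatorname{Re}(qz^{-\gamma})\ge|q||z|^{-\gamma}\sin\big(\gamma(\tfrac\pi2-\chi)\big)\ge\gamma|q||z|^{-\gamma}\cos\chi=\gamma|q||z|^{1-\gamma}\operatorname{Re}\frac1z .$$
Also, $\operatorname{Re}(1/z)\ge\frac12\sum_{u\in\mathbb Z}\rho^{|u|}e^{\mathrm iu\omega}>0$. The left side is therefore at least
$$\frac\gamma2J^{\gamma-1}\operatorname{Re}\sum_{k,r}\rho^{|r-k|}Q(b_r,b_k).$$

Cut $\{0,\dots,J-1\}$ between neighbors independently with probability $1-\rho$. The real part of the last sum is the expectation of $\sum\operatorname{Re}Q(\sigma',\sigma')$, where $\sigma'$ runs over the sums of the $b_k$ on the pieces. Every term is nonnegative, and there is no cut with probability $\rho^{J-1}\ge1/e$. ∎

**Lemma 2.2.** *Let $Q$ be a real bilinear form whose complexification satisfies the hypothesis of Lemma 2.1. Given real vectors $b_0,\dots,b_{J-1}$ with sum $\sigma$, put*
$$\Delta(l,j):=\sum_{l\le k\le r<j}Q(b_r,b_k).$$
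*If $\Delta(l,j)\le\varepsilon(j-l)$ whenever $0\le l<j\le J$, then*
$$\tfrac12Q(\sigma,\sigma)+\big(\varepsilon J-\Delta(0,J)\big)\le\frac e\gamma\,\varepsilon J^{2-\gamma},$$
*and both terms on the left are nonnegative.*

*Proof.* The ratios $W_u/W_{u-1}$ are nondecreasing and at most $\rho$. Hence $w_t:=W_{t-1}-2W_t+W_{t+1}\ge0$ for $t\ge1$, and $W_u=\sum_{t>u}(t-u)w_t$. Give each interval of $t$ consecutive integers the weight $w_t$. The intervals containing two given integers $k\le r$ then have total weight $W_{r-k}$.

To an interval that meets $[0,J)$ in $[l,j)$, assign the nonnegative number $\varepsilon(j-l)-\Delta(l,j)$. The weighted sum of these numbers is
$$\varepsilon J-\sum_{k\le r}W_{r-k}Q(b_r,b_k).$$
The intervals containing $[0,J)$ contribute $W_{J-1}(\varepsilon J-\Delta(0,J))$ to it. Since $1-(1-\gamma)/k\ge(1-1/k)^{1-\gamma}$ for $k\ge2$, we have $W_{J-1}\ge(\gamma/e)J^{\gamma-1}$. Lemma 2.1 now gives the assertion. ∎

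### 2.2 Notation, assumptions, and main problem

Let $H$ be a real Hilbert space. The participants are indexed by $i=0,\dots,I$, where $I\ge1$, and $m:=I+1$.

**Problem 2.1.** Minimize $f:=\sum_if^{(i)}$ over $X:=\bigcap_{i,k}C^{(i)}_k$ under the following assumptions.

- **(A1)** $T^{(i)}$ is given by (2), where $P^{(i)}_k$ is the projection onto a closed convex set $C^{(i)}_k$.
- **(A2)** Each $f^{(i)}:H\to\mathbb R$ is convex and $G$-Lipschitz.
- **(A3)** A minimizer $x^\star\in X$ exists. We write $f^\star:=f(x^\star)$.

Each $T^{(i)}$ is firmly nonexpansive, and $X=\bigcap_i\operatorname{Fix}(T^{(i)})$ [16]. A user with fewer than $K$ sets may add copies of $H$.

We use standard properties of the Moreau envelope $\tilde f(x):=\min_y\{f(y)/m+\|x-y\|^2/(2\lambda)\}$ [16]. It is convex, differentiable and $G$-Lipschitz, and
$$0\le f/m-\tilde f\le\lambda G^2/2,\qquad\langle\nabla\tilde f(x)-\nabla\tilde f(y),x-y\rangle\ge\lambda\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2. \tag{3}$$

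## 3 The parallel subgradient algorithm with a constant step size

**Algorithm 3.1** ([1]). Fix $\alpha\in(0,1)$, $\lambda>0$ and $x_0\in H$. Given $x_n$, participant $i$ chooses any $g^{(i)}_n\in\partial f^{(i)}(x_n)$, and the operator forms
$$x_{n+1}:=\frac1m\sum_i\Big[\alpha x_n+(1-\alpha)T^{(i)}\big(x_n-\lambda g^{(i)}_n\big)\Big].$$

As in [1], we assume that the iterates are bounded.

**Assumption 3.1.** $\|x_n-x^\star\|\le D$ for all $n$.

For instance, if every $C^{(i)}_K$ lies within distance $R$ of $x^\star$, induction shows that this holds with $D=\max\{\|x_0-x^\star\|,R+\lambda G\}$.

From now on,
$$p:=\frac{1-\alpha}2,\qquad\delta:=\lambda G,\qquad\gamma:=\frac2{K+1}.$$
The letters $c$ and $M$ denote positive constants that depend only on $K$ and $\alpha$ and may change from line to line.

For $x\in H$, let $w^{(i)}_0(x):=x$ and $w^{(i)}_k(x):=P^{(i)}_kw^{(i)}_{k-1}(x)$. Record the moves $a^{(i)}_k(x):=w^{(i)}_{k-1}(x)-w^{(i)}_k(x)$ in a vector $a(x)\in H^{mK}$. Note that $a(x^\star)=0$. Define
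$$A^{(i)}x:=\sum_ka^{(i)}_k(x)=2(x-T^{(i)}x),\qquad B:=\frac1m\sum_iA^{(i)}+2\lambda\nabla\tilde f,\qquad S:=\mathrm{Id}-pB,$$
$$Q(a,b):=\frac1m\sum_i\sum_{1\le l\le k\le K}\langle a^{(i)}_k,b^{(i)}_l\rangle,\qquad|a|^2:=Q(a,a),$$
$$\Psi(x,y):=2\lambda\big(\tilde f(y)-\tilde f(x)\big)+Q\big(a(x),a(y)-a(x)\big).$$

**Lemma 3.1.** *Under (A1)–(A3), the following hold.*

*(i) The complexification of $Q$ satisfies $Q(b,b)\in\mathcal S_{1-\gamma}$. Moreover,*
$$|a|^2=\frac1{2m}\sum_i\Big(\sum_k\|a^{(i)}_k\|^2+\Big\|\sum_ka^{(i)}_k\Big\|^2\Big),\qquad|Q(a,b)|\le2K|a||b|.$$

*(ii) $\langle Bx,y-x\rangle\le\Psi(x,y)$. For any points $y_l,\dots,y_j$ and $b_k:=a(y_{k+1})-a(y_k)$,*
$$\Psi(y_j,y_l)+\sum_{k=l}^{j-1}\Psi(y_k,y_{k+1})=-\sum_{l\le k\le r<j}Q(b_r,b_k). \tag{4}$$

*(iii) With $\varepsilon:=\langle Bx-By,x-y\rangle$, we have $\varepsilon\ge|a(x)-a(y)|^2$ and*
$$\|Sx-Sy\|^2\le\|x-y\|^2-2p\alpha\varepsilon .$$

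*(iv) $\|x_{n+t}-S^tx_n\|\le M\delta\sqrt t$ for all $n,t\ge0$.*

*Proof.* (i) Fix $i$ and put $z_k:=\sum_{l\le k}b^{(i)}_l$, with $z_0=0$ and indices modulo $K+1$. The unitary discrete Fourier transform gives
$$\sum_{l\le k}\langle b^{(i)}_k,b^{(i)}_l\rangle=\sum_{k=0}^K\langle z_k-z_{k-1},z_k\rangle=\sum_{r=0}^K\big(1-e^{-2\pi\mathrm ir/(K+1)}\big)\|\hat z_r\|^2 .$$
Every coefficient on the right lies in $\mathcal S_{1-\gamma}$. The real part of the middle expression is $\frac12\sum_{k=0}^K\|z_k-z_{k-1}\|^2$, which gives the formula for $|a|^2$. The bound on $Q(a,b)$ follows from the Cauchy–Schwarz inequality.

(ii) The characterization of projections gives $\langle a^{(i)}_k(x),w^{(i)}_k(y)-w^{(i)}_k(x)\rangle\le0$, where
$$w^{(i)}_k(y)-w^{(i)}_k(x)=y-x-\sum_{l\le k}\big(a^{(i)}_l(y)-a^{(i)}_l(x)\big).$$
Sum over $k$, average over $i$, and use the convexity of $\tilde f$. In (4) the function values cancel, leaving $\sum_kQ(a(y_k)-a(y_j),b_k)$, which equals the right side.

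(iii) Add the projection inequalities from (ii) for $(x,y)$ and $(y,x)$. With (3), this gives
$$\varepsilon\ge|a(x)-a(y)|^2+2\lambda^2\|\nabla\tilde f(x)-\nabla\tilde f(y)\|^2 .$$
By (i), $\|Bx-By\|^2\le4\varepsilon$. Expand $\|Sx-Sy\|^2$ and use $1-2p=\alpha$.

(iv) Fix $z\in H$ and put
$$d:=x_n-z,\qquad v_i:=A^{(i)}(x_n-\lambda g^{(i)}_n)-A^{(i)}z,\qquad g:=\frac1m\sum_ig^{(i)}_n-\nabla\tilde f(z).$$
Then $x_{n+1}-Sz=d-p(\frac1m\sum_iv_i+2\lambda g)$.

Since $\mathrm{Id}-A^{(i)}$ is nonexpansive, $\langle v_i,d\rangle\ge\frac12\|v_i\|^2-\delta\|v_i\|$. The subgradient inequalities and (3) give $\langle g,d\rangle\ge-\lambda G^2/2$, and $\|g\|\le2G$. Writing $v^2:=\frac1m\sum_i\|v_i\|^2$, we obtain
$$\|x_{n+1}-Sz\|^2\le\|d\|^2-pv^2+2p\delta v+2p\delta^2+p^2(v+4\delta)^2\le\|d\|^2+M\delta^2,$$
because $p^2<p$. Induction on $t$ finishes the proof. ∎

### 3.1 Regularity of the iterates

We first show that $S$ has a smoothing effect.

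**Lemma 3.2.** *For every $z\in H$ and integer $t\ge1$,*
$$t\,\|BS^tz\|\le M\max_{k\le t}\|S^kz-z\|.$$

*Proof.* Let $d$ be the maximum on the right, and put
$$z_k:=S^kz,\qquad u_k:=\|Bz_k\|,\qquad\varepsilon_k:=\langle Bz_k-Bz_{k+1},z_k-z_{k+1}\rangle.$$
By Lemma 3.1(iii), $(u_k)$ is nonincreasing, and
$$|a(z_{k+1})-a(z_k)|^2\le\varepsilon_k\le\frac p{2\alpha}(u_k^2-u_{k+1}^2).$$

Let $0\le s<r\le t$ and $h:=r-s$. Apply (4) to the points $z_r,z_{r-1},\dots,z_s$, in this order. On the left, $\Psi(z_{k+1},z_k)\ge pu_k^2-\varepsilon_k$ and $\Psi(z_s,z_r)\ge-2du_s$. The right side is at most $2Kh\sum_{k=s}^{r-1}\varepsilon_k$. Thus
$$ph\,u_r^2\le2du_s+phL(u_s^2-u_r^2),\qquad L:=\frac{2K+1}{2\alpha}.$$
With $\kappa:=\sqrt{L/(L+1)}<1$, this implies
$$u_r\le\kappa u_s+\frac d{\kappa ph}. \tag{5}$$

Let $U:=\max_{k\le t}ku_k$ be attained at $r$, and put $\eta:=(1-\kappa)/2$. If $r\le1/\eta$, then $U\le u_0/\eta\le d/(p\eta)$. Otherwise take $h:=\lfloor\eta r\rfloor\ge\eta r/2$ in (5), so that $s\ge(1-\eta)r$. This gives
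$$U\le\frac\kappa{1-\eta}U+\frac{2d}{\kappa p\eta}.$$
Since $\kappa<1-\eta$, we have $U\le Md$ in both cases. ∎

Consequently, a late iterate is close to an approximate zero of $B$ at every scale.

**Lemma 3.3.** *There is an integer $q\ge2$, depending only on $K$ and $\alpha$, with the following property. Let Assumption 3.1 hold, let $n\ge D^2/\delta^2\ge3q^2$, and let $J$ be the largest integer with $3q^J\le D^2/\delta^2$. Then there are points $y_0,\dots,y_J$ such that*
$$\|x_n-y_j\|\le M\delta q^{j/2},\qquad\|By_j\|\le M\delta q^{-j/2}. \tag{6}$$

*Proof.* Define $\phi(x,t):=\inf_y\{\|x-y\|+t\|By\|\}$. Since $S$ is nonexpansive, $\|S^sx-x\|\le2\|x-y\|+sp\|By\|$ for every $y$. Hence $\|S^sx-x\|\le2\phi(x,t)$ for $s\le t$.

Let $1\le t\le T\le k$. Choose $y=S^Tx_{k-T}$ in the definition of $\phi(x_k,t)$. Lemmas 3.1(iv) and 3.2 give
$$\phi(x_k,t)\le M_1\delta\sqrt T+M_1\frac tT\min\big\{\phi(x_{k-T},T),\ D+\delta\sqrt T\big\}, \tag{7}$$
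where $M_1$ depends only on $K$ and $\alpha$. Fix $q\ge\max\{2,4M_1^2\}$, and write $\Phi(k,j):=q^{-j/2}\phi(x_k,q^j)$.

Taking $t=T=q^J$ in (7) gives $\Phi(k,J)\le M\delta$ for $k\ge q^J$. Taking $t=q^j$ and $T=q^{j+1}$ gives
$$\Phi(k,j)\le M_1\delta\sqrt q+\tfrac12\Phi(k-q^{j+1},j+1).$$
Since $n-(q+\dots+q^J)\ge q^J$, iterating yields $\Phi(n,j)\le M\delta$ for $0\le j\le J$. Choose $y_j$ nearly attaining the infimum in $\phi(x_n,q^j)$. ∎

### 3.2 Upper bound for every late iterate

**Theorem 3.1.** *There are $c,M>0$, depending only on $K$ and $\alpha$, with the following property. Suppose that (A1)–(A3) and Assumption 3.1 hold, and that $0<\lambda\le cD/G$. Then, for every $n\ge(D/(G\lambda))^2$,*
$$f(x_n)-f^\star+\frac1{4\lambda}\sum_i\|x_n-T^{(i)}x_n\|^2\le M(I+1)G^2\lambda\Big(\log\frac D{G\lambda}\Big)^{2K/(K+1)}. \tag{8}$$
*In particular, $\sum_i\|x_n-T^{(i)}x_n\|^2\le M(I+1)GD\lambda$ for these $n$.*

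For comparison, [1, Theorem 3.1] gives $\liminf_nf(x_n)-f^\star\le(I+1)G^2\lambda/2$. Inequality (8) controls the objective and all residuals at the same prescribed iterate. For $K=1$ it has the order found in [5], although the users now project onto different sets.

*Proof.* Take $J$ and $y_0,\dots,y_J$ from Lemma 3.3, so that $2\le J\le M\log(D/\delta)$. Put $a_j:=a(y_j)$ and $b_j:=a_{j+1}-a_j$. By Lemma 3.1(ii), (6) and $D\le M\delta q^{J/2}$, there is $\varepsilon\le M\delta^2$ such that
$$\Psi(y_j,y_l)\ge-\varepsilon/2\quad(l\le j+1),\qquad\Psi(y_J,x^\star)\ge-\varepsilon/2 .$$
Identity (4) therefore gives
$$\Delta(l,j)\le\varepsilon(j-l)\quad(0\le l<j\le J),\qquad\Psi(y_J,y_0)\le\varepsilon J-\Delta(0,J).$$
Lemma 2.2 applies by Lemma 3.1(i), and it yields
$$|a_J-a_0|^2\le M\delta^2J^{2-\gamma},\qquad\Psi(y_J,y_0)\le M\delta^2J^{2-\gamma}.$$

Since $a(x^\star)=0$,
$$\Psi(y_J,y_0)-\Psi(y_J,x^\star)=2\lambda\big(\tilde f(y_0)-\tilde f(x^\star)\big)+Q(a_J,a_0).$$
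Moreover, $Q(a_J,a_0)\ge\frac12|a_0|^2-2K^2|a_J-a_0|^2$ by Lemma 3.1(i). Hence
$$2\lambda\big(\tilde f(y_0)-\tilde f(x^\star)\big)+\tfrac12|a_0|^2\le M\delta^2J^{2-\gamma}. \tag{9}$$

Finally, $\|x_n-y_0\|\le M\delta$. By (3), Lemma 3.1(i), and the nonexpansivity of $\mathrm{Id}-T^{(i)}$,
$$\frac{f(x_n)-f^\star}m\le\tilde f(y_0)-\tilde f(x^\star)+M\lambda G^2,\qquad\frac1m\sum_i\|x_n-T^{(i)}x_n\|^2\le|a_0|^2+M\delta^2 .$$
Together with (9) and $2-\gamma=2K/(K+1)$, these prove (8). The last assertion follows from $f(x_n)-f^\star\ge-mGD$ and the boundedness of $s\log^2(1/s)$ on $(0,1]$. ∎

## 4 Worst-case examples

**Theorem 4.1.** *For every $K\ge1$ and $\alpha\in(0,1)$, there is $c>0$ with the following property. Let $I\ge1$, $G,D>0$ and $0<\lambda\le cD/G$, and let $n_0\ge(D/(G\lambda))^2$ be an integer. Then there are an instance of Problem 2.1 in a separable Hilbert space, with all $C^{(i)}_k$ closed subspaces, and a run of Algorithm 3.1 satisfying Assumption 3.1, such that*
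$$f(x_n)-f^\star\ge c(I+1)G^2\lambda\Big(\log\frac D{G\lambda}\Big)^{2K/(K+1)}$$
*for $n=n_0$ and for infinitely many other $n$.*

Theorems 3.1 and 4.1 determine the worst-case limit superior up to constants depending on $K$ and $\alpha$. They also show that, for large $n$ and $\lambda=D/(G\sqrt n)$, the worst-case gap of $x_n$ has order
$$(I+1)GD\,\frac{(\log n)^{2K/(K+1)}}{\sqrt n}.$$
For $K\ge2$, this exceeds the last-iterate gap of the projected subgradient method [5] by an unbounded factor.

In this section, complex Hilbert spaces are regarded as real ones with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. For an integer $J$ that is large in terms of $K$, put
$$\zeta:=e^{2\pi\mathrm i/(K+1)},\qquad\nu:=1-\frac{1-\bar\zeta}J,\qquad\mu:=1-\nu^{K+1},\qquad\theta:=\frac2\pi\arg\mu .$$
Since $\mu=(K+1)(1-\bar\zeta)/J+O(J^{-2})$, we have
$$\operatorname{Re}\mu\ge c/J,\qquad\theta=1-\gamma+O(1/J). \tag{10}$$
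Here $\theta=0$ if $K=1$, and $0<\theta<1$ if $K\ge2$.

The next lemma shows that the network can simulate any sufficiently small operator with numerical range in $\mathcal S_\theta$.

**Lemma 4.1.** *Let $J$ be large. Let $A$ be a linear operator on a complex Hilbert space $E$ such that $\|A\|\le\operatorname{Re}\mu$ and $\langle Ay,y\rangle\in\mathcal S_\theta$ for all $y$. Let $F:E\to[0,\infty)$ be convex and $2$-Lipschitz, with $F(0)=0$.*

*Then there are an instance of Problem 2.1 with subspace constraints, $G=3$, $x^\star=0$ and $f^\star=0$, and a linear isometry $V:E\to H$ with $f(Vy)=mF(y)$, such that $(Vy_n)$ is a run of Algorithm 3.1 whenever*
$$y_{n+1}=y_n-p(Ay_n+2\lambda g_n),\qquad g_n\in\partial F(y_n). \tag{11}$$

*Proof.* In $\mathbb C^2$, let $e_k:=(\sqrt{1-1/J},\ \zeta^k/\sqrt J)$, and let $\pi_k$ be the projection onto $\mathbb Ce_k$. Then $e_{K+1}=e_0$ and $\langle e_k,e_{k+1}\rangle=\nu$. Hence
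$$\langle\pi_K\cdots\pi_1v,e_0\rangle=\nu^K\langle v,e_1\rangle\qquad(v\in\mathbb C^2).$$
The component of $e_1$ orthogonal to $e_0$ has norm at least $cJ^{-1/2}$, while $\nu^{-K}-\nu=O(1/J)$. We can therefore choose $\eta\in\mathbb C^2$ with
$$\langle\eta,e_0\rangle=1,\qquad\langle\eta,e_1\rangle=\nu^{-K},\qquad\|\eta\|\le\sqrt2 .$$

Write $A=A_1+\mathrm iA_2$ with $A_1,A_2$ self-adjoint, and set
$$N_\pm:=\frac12\Big(\frac{A_1}{\operatorname{Re}\mu}\pm\frac{A_2}{\operatorname{Im}\mu}\Big),\qquad N_0:=\mathrm{Id}-N_+-N_- .$$
When $K=1$, we have $A_2=0$ and omit the second fraction. The hypotheses make all three operators positive semidefinite, and $A=\mu N_++\bar\mu N_-$.

Let $H:=(E\otimes\mathbb C^2)\oplus(E\otimes\mathbb C^2)\oplus E$. Define
$$P_k:=(\mathrm{Id}\otimes\pi_k)\oplus(\mathrm{Id}\otimes\bar\pi_k)\oplus\mathrm{Id},\qquad T:=\tfrac12(\mathrm{Id}+P_K\cdots P_1),$$
$$Vy:=\big(N_+^{1/2}y\otimes e_0,\ N_-^{1/2}y\otimes e_0,\ N_0^{1/2}y\big),\qquad Ly:=\big(N_+^{1/2}y\otimes\eta,\ N_-^{1/2}y\otimes\bar\eta,\ N_0^{1/2}y\big).$$
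Then $V$ is an isometry, $\|L\|\le\sqrt2$, and
$$V^*TV=\mathrm{Id}-A/2,\qquad V^*L=V^*TL=\mathrm{Id}.$$

Put $\omega:=e^{2\pi\mathrm i/m}$ and $U_i:=VV^*+\omega^i(\mathrm{Id}-VV^*)$. These operators are unitary, $U_iV=V$, and their average is $VV^*$ because $m\ge2$. Give participant $i$ the data
$$P^{(i)}_k:=U_iP_kU_i^*,\qquad f^{(i)}(x):=F(L^*U_i^*x).$$
Then $f^{(i)}$ is nonnegative and $3$-Lipschitz, and $f^{(i)}(Vy)=F(y)$. If $g\in\partial F(y)$, then $U_iLg\in\partial f^{(i)}(Vy)$, and
$$\frac1m\sum_iT^{(i)}(Vy-\lambda U_iLg)=VV^*T(Vy-\lambda Lg)=V\big(y-Ay/2-\lambda g\big).$$
Thus a step of Algorithm 3.1 is exactly a step of (11). ∎

*Proof of Theorem 4.1.* Rescaling the space and the objectives preserves $G\lambda/D$ and $(f-f^\star)/(GD)$. We may therefore take $G=3$ and $D=2$. Let $J$ be the largest integer with $2\cdot100^{2J}\le4/(9\lambda^2)$. It is large and comparable to $\log(1/\lambda)$.

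**Step 1: the operator.** Put $h_j:=100^{J+j}$ and $E_0:=\bigoplus_{j=1}^J\mathbb C^{h_j}$. For $y\in E_0$, let $\xi_j(y)$ be the mean of the coordinates $y_{j,s}$ in block $j$, and let $\sigma(y):=\sum_j\xi_j(y)$. With $R_u:=W_u(\theta,J)$, define
$$(\Lambda y)_{j,s}:=\frac1{h_j}\Big(y_{j,s}+\sum_{l<j}R_{j-l}\xi_l(y)\Big),\qquad(\Gamma y)_{j,s}:=\frac{\kappa\,\sigma(y)}{h_j}.$$
Here $\kappa:=\theta J^{\theta-1}/(2e)$ if $K\ge2$, and $\kappa:=1/J$ if $K=1$. By (10), $cJ^{-\gamma}\le\kappa\le1$.

The operator $\Gamma$ is positive semidefinite, with $\langle\Gamma y,y\rangle=\kappa|\sigma(y)|^2$. For $A:=\Lambda-\Gamma$,
$$\langle Ay,y\rangle=\sum_j\frac1{h_j}\sum_s|y_{j,s}-\xi_j|^2+\Big[\sum_{l\le j}R_{j-l}\,\xi_l\bar\xi_j-\kappa|\sigma|^2\Big].$$
We claim that the bracket lies in $\mathcal S_\theta$. For $K=1$, this is the Cauchy–Schwarz inequality.

For $K\ge2$, apply Lemma 2.1 with parameter $\theta$ to the numbers $\bar\xi_j$ and to the two forms $(b,b')\mapsto e^{\pm\mathrm i(1-\theta)\pi/2}\,b\,\overline{b'}$. It shows that the bracket has nonnegative real part after multiplication by either of $e^{\pm\mathrm i(1-\theta)\pi/2}$. This proves the claim.

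Thus $\langle Ay,y\rangle\in\mathcal S_\theta$. Also, $\|A\|\le3J/h_1\le\operatorname{Re}\mu$ for large $J$.

**Step 2: one excursion.** Put $\tau:=2p\lambda$, $r_j:=1-p/h_j$, and $t_j:=\sum_{l\ge j}h_l$, with $t_{J+1}:=0$. Consider
$$y(0)=0,\qquad y(n+1)=y(n)-p\Lambda y(n)+\tau u_n. \tag{12}$$
For $t_{j+1}\le n<t_j$, the vector $u_n$ runs once through the coordinate vectors of block $j$. For $n\ge t_1$, let $u_n:=0$.

By triangularity, block $j$ vanishes up to time $t_{j+1}$, and all blocks $l<j$ vanish up to time $t_j$. Each coordinate of block $j$ is therefore zero until it is selected by $u_n$. It then stays in $[\tau/2,\tau]$ up to time $t_j$, because $r_j^{h_j}\ge1-p\ge1/2$. We claim that
$$\frac\tau4\,r_j^{\,n-t_j}\le y_{j,s}(n)\le\tau\,r_j^{\,n-t_j}\qquad(n\ge t_j). \tag{13}$$

We use induction on $j$. Solving (12) gives
$$r_j^{\,t_j-n}y_{j,s}(n)=y_{j,s}(t_j)-\frac p{h_j}\sum_{l<j}R_{j-l}\sum_{k=t_j}^{n-1}r_j^{\,t_j-k-1}\xi_l(y(k)).$$
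For $l<j$, the mean $\xi_l(y(k))$ vanishes before time $t_{l+1}$. By the induction hypothesis, it lies in $[0,2\tau r_l^{\,k-t_{l+1}}]$ afterwards. Also,
$$r_j^{\,t_j-t_{l+1}-1}\le2,\qquad\sum_{k\ge0}(r_l/r_j)^k\le2h_l/p.$$
The subtracted term therefore lies between $0$ and $8\tau\sum_{l<j}h_l/h_j\le8\tau/99$. This proves (13).

All coordinates thus stay in $[0,\tau]$ and tend to zero. Since $t_1\le2h_J\le4/(9\lambda^2)$, we have $\|y(n)\|\le2/3$. Since $t_1-t_j\le h_j$, (13) also gives
$$\sigma(y(t_1))\ge J\tau/8. \tag{14}$$

**Step 3: repetition and the objective.** Let $E$ be the Hilbert sum of countably many copies of $E_0$, with $A$, $\Lambda$ and $\Gamma$ acting on each copy. Run (12) in the first copy, starting at time $n_0-t_1\ge0$. After the excursion in copy $k$, wait until all its coordinates are permanently at most $2^{-k}\tau$, and then start copy $k+1$.

This defines sequences $(y_n)$ and $(u_n)$ in $E$ that satisfy the recursion in (12). For large $J$,
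$$\|y_n\|\le4/3<D,\qquad\|\Gamma y_n\|\le2\tau J\sqrt{2/h_1}\le2\lambda.$$

Let $E_+$ be the cone of vectors whose coordinates have nonnegative real parts, and define
$$F(y):=\operatorname{dist}(y,E_+)+\inf_z\Big\{\frac{\langle\Gamma z,z\rangle}{4\lambda}+\|y-z\|\Big\}.$$
This function is convex, nonnegative and $2$-Lipschitz, and $F(0)=0$.

We have $y_n\in E_+$ and $\langle y_n,u_n\rangle=0$. Hence $-u_n$ is a subgradient of the first term at $y_n$. Because $\|\Gamma y_n\|\le2\lambda$, the second term equals $\langle\Gamma y_n,y_n\rangle/(4\lambda)$ at $y_n$ and has the subgradient $\Gamma y_n/(2\lambda)$ there. Consequently,
$$g_n:=\frac{\Gamma y_n}{2\lambda}-u_n\in\partial F(y_n),$$
and with this choice (11) is the recursion in (12).

Lemma 4.1 now provides a run $x_n=Vy_n$ satisfying Assumption 3.1. At time $n_0$, and $t_1$ steps after the start of every later excursion, (14) gives
$$f(x_n)-f^\star=mF(y_n)\ge\frac{m\kappa}{4\lambda}\Big(\frac{J\tau}8\Big)^2\ge c\,m\lambda J^{2-\gamma}.$$
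This is the required bound. ∎

## 5 Conclusion

We considered Algorithm 3.1 with the mappings (2), Lipschitz objectives, bounded iterates, and a small constant step size. In this setting, the worst-case limit superior of the objective gap has order $\lambda(\log(1/\lambda))^{2K/(K+1)}$, and the squared residuals are eventually $O(\lambda)$. The exponent comes from the angle $\pi/2-\pi/(K+1)$ of the sector in Lemma 3.1(i).

The dependence of the constants on $K$ and $\alpha$ has not been optimized. The examples use infinite dimension and a particular admissible choice of subgradients. The worst case over all firmly nonexpansive mappings is not determined here, although Theorem 4.1 rules out every bound of order $\lambda(\log(1/\lambda))^b$ with $b<2$ for that class.
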